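# A Reconstruction Theorem for Trees with Misspecified Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

In their 2024 paper, Hopkins and Li show that the root of a broadcast tree can be inferred from adversarially corrupted leaves when the signal-to-noise ratio exceeds the Kesten–Stigum threshold by a logarithmic factor. They ask whether robustness extends down to the threshold, and how misspecification of the model affects posterior inference. We settle the case in which the transition matrix of every edge is unknown and lies within distance $\eta$ of a nominal matrix $M$. For invertible ergodic $M$ on any finite alphabet, some $\eta>0$ can be tolerated at all depths if and only if $M$ lies in the interior of the reconstruction region. For the binary symmetric model with signal-to-noise ratio $1+\gamma$, the largest tolerable $\eta$ is $\exp(-\Theta(\gamma^{-1}\log\gamma^{-1}))$ as $\gamma\to0$. Our estimator also recovers the posterior, down to the Kesten–Stigum threshold, against semirandom adversaries of bounded range.

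## 1 Introduction

Belief propagation (BP) is the standard way of carrying out Bayesian inference on a tree. It takes one conditional probability table per edge and returns the exact posterior of a hidden variable. Its limits are best understood in the broadcast model, where a state is copied with noise from the root of a $d$-ary tree to the leaves. With two symmetric states and edge correlation $\theta$, the leaves stay informative about the root exactly above the Kesten–Stigum (KS) threshold, that is, when $d\theta^2>1$ [Kesten and Stigum, 1966; Bleher et al., 1995; Evans et al., 2000].

Does this survive when the tables are slightly wrong? Continuity gives no answer, because the number of tables grows exponentially with the depth $n$. The root moves the mean of a leaf by $\theta^n$, while an error of size $\eta$ in the last table can move it by $\eta$.

Earlier guarantees either restrict the form of the errors or require a strong signal. Independent leaf noise with a known law causes no asymptotic loss [Mossel et al., 2016; Yu and Polyanskiy, 2022]. Unknown edge parameters can be handled down to the KS threshold if every edge treats the two states symmetrically [Mossel, 2004; Daskalakis et al., 2011]. Clancy et al. [2025] show that BP tolerates wrong symmetric parameters when the flip probabilities are small. Hopkins and Li [2024, Theorem 1.4] allow asymmetric, adaptive errors on a random set of leaves, but need $d\theta^2>C\log(d/(1-\theta))$. They ask whether such robustness is possible for all $d\theta^2>1$ (their Section 1.1), and leave the effect of other forms of misspecification open (their Section 1.2).

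Our setting differs from two others that are also called robust. In Janson and Mossel [2004] the extra noise is large, but its law is known. In Moitra et al. [2016] an adversary edits the tree after seeing the states. Here the errors are small and unknown, they may affect every edge, and they are fixed before the states are drawn.

Theorem 1 shows that such errors leave the reconstruction threshold unchanged in the limit $\eta\to0$. This holds on every finite alphabet, including models whose threshold is unknown and lies below the KS bound. Theorem 2 shows that the convergence is very slow. In the binary symmetric model, errors of size $\eta$ move the threshold to
$$d\theta^2=1+\Theta\!\left(\frac{\log\log(1/\eta)}{\log(1/\eta)}\right).$$
Corollary 2.1 answers the first question of Hopkins and Li for adversaries of bounded range. To our knowledge, no estimator was previously known to withstand unknown asymmetric errors near the threshold.

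Section 2.1 gives the definitions and Section 2.2 the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Reconstruction with Misspecified Likelihoods

### 2.1 Preliminaries

Fix $d,q\ge2$. A *channel* is a stochastic matrix with rows indexed by $[q]$. For any matrix $A$, put $\|A\|=\frac12\max_a\sum_y|A(a,y)|$.

Let $\mathbf M=(M_e)$ assign a $q\times q$ channel to each edge of the complete $d$-ary tree of depth $n$. Given the state $\sigma_v$ of a vertex, its children draw their states independently from the corresponding rows of their edge matrices. Write $P_a^{\mathbf M}$ for the law of the leaves when the root has state $a$, and $P_a^n$ when every $M_e$ equals $M$.

Call $M$ *reconstructible* if $\inf_n\mathrm{TV}(P_a^n,P_b^n)>0$ for all $a\ne b$. Define
$$\mathcal M_\eta^n=\{\mathbf M:\|M_e-M\|\le\eta\text{ for every edge }e\}.$$
Call $M$ *$\eta$-reconstructible* if there is $c>0$ such that, for all $n$ and $a\neq b$, some $[0,1]$-valued test $\phi$ satisfies
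$$P_a^{\mathbf M}\phi-P_b^{\mathbf M}\phi\ge c\qquad\text{for all }\mathbf M\in\mathcal M_\eta^n .$$
The test may not depend on $\mathbf M$. Let $\eta^\star(M)$ be the supremum of these $\eta$.

**Remark 1.** Reconstruction is often defined by asking that only one pair of states be distinguishable. The two definitions agree for $q=2$ and for Potts models. The set $\mathcal M_\eta^n$ describes a credal network in the sense of Cozman [2000].

**Example 1** (Contaminated binary model). Let the states be $\pm1$ and $M(a,b)=(1+\theta ab)/2$, with $0<\theta<1$. On the last level use $(1-\eta)M+\eta R$, where $R$ always outputs $+1$. The average of the leaves then converges in probability to $\eta$ under both root states. Hence majority vote, which attains the KS threshold in the nominal model, fails for every $\eta>0$.

Let $\Pi$ be the $q\times q$ matrix with all entries $1/q$. Put
$$J_\zeta=(1-\zeta)I+\zeta\Pi,\qquad M_\xi=MJ_\xi=(1-\xi)M+\xi\Pi .$$
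The channel $J_\zeta U$ can be simulated from $U$: with probability $\zeta$, replace the output by a fresh sample from the average row of $U$. We call this operation *refreshing*.

A *rule of height $w$* is a stochastic kernel $F$ from $\mathcal Y^N$ to $\mathcal Y$, where $\mathcal Y$ is finite and $N=d^w$. If leaf $i$ of a nominal tree of depth $w$ is seen through a channel $U_i$, the channel from the root to the output of $F$ is
$$G_F(U_1,\dots,U_N)(a,z)=\sum_{\sigma,y}P_a^w(\sigma)\prod_iU_i(\sigma_i,y_i)\,F(y,z).$$
This is multilinear in the $U_i$. We use three terms.

- $F$ *turns $W$ into $W'$* if $G_F(W,\dots,W)=W'$.
- $F$ *reads $m$ inputs on average* if it is a mixture of rules, each depending on a subset of the inputs, and these subsets have mean size at most $m$.
- $F$ is *resilient at $W$* if $G_F(U_1,\dots,U_N)=W$ whenever all but at most one of the channels $U_i$ equal $W$.

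### 2.2 A Reconstruction Theorem for Misspecified Likelihoods

**Assumption 1.** The matrix $M$ is irreducible, aperiodic and invertible.

**Theorem 1** (Reconstruction under misspecification). *Under Assumption 1, the following are equivalent.*

(a) *$\eta^\star(M)>0$.*

(b) *Every stochastic matrix in some neighborhood of $M$ is reconstructible.*

(c) *$M_\xi$ is reconstructible for some $\xi\in(0,1)$.*

*When they hold, there are a channel $W$ of rank $q$, constants $C,\eta_0>0$, and a randomized estimator that depends only on $(d,M)$ and does a bounded amount of work per vertex. For all $n$, $\eta\le\eta_0$ and $\mathbf M\in\mathcal M_\eta^n$, the channel from the root to this estimator is within $C\eta$ of $W$.*

For the Potts model $M=J_{1-\theta}$, condition (c) holds whenever $\theta$ is strictly above the reconstruction threshold. For $q\ge5$ this includes parameters with $d\theta^2<1$ [Sly, 2011].

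The next result measures the tolerance near the threshold.

**Theorem 2** (Critical radius). *Fix $d$. There are $c,C,\gamma_0>0$ such that the binary symmetric model with $d\theta^2=1+\gamma$ and $0<\gamma\le\gamma_0$ satisfies*
$$\gamma^{C/\gamma}\le\eta^\star(M)\le\gamma^{c/\gamma}.$$

The upper bound uses only contaminated matrices $(1-\eta)M+\eta R$ in which $R$ has equal rows. Their second eigenvalue $(1-\eta)\theta$ remains above the KS threshold, so the failure comes from not knowing $R$.

In the semirandom model of Hopkins and Li [2024, Definition 1.3], each leaf is marked independently with probability $\rho$, and an adversary may overwrite the marked leaves. Say that the adversary has *range $r$* if the values written below a vertex of height $r$ depend only on the leaves below that vertex, on all the marks, and on the adversary's own coins.

**Corollary 2.1** (Posterior inference). *Consider the binary symmetric model with $d\theta^2>1$ and a uniform root. Let $X$ be the posterior mean of the root, computed from the true matrices and the uncorrupted leaves.*

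(i) *For every $\delta>0$ there are $\eta>0$ and an estimator $\hat X$ with $\mathbb E(\hat X-X)^2\le\delta$ for all large $n$ and all $\mathbf M\in\mathcal M_\eta^n$.*

(ii) *Suppose all edges are nominal. For every $r$ there are $\rho>0$ and an estimator with $\mathbb E(\hat X-X)^2\to0$ as $n\to\infty$, uniformly over $\rho$-semirandom adversaries of range $r$.*

All the positive results rest on the following lemma.

**Lemma 3** (Resilient rules). *Let Assumption 1 hold. Let $W_0$ be a channel to $\mathcal Y$, let $\zeta\in(0,1)$, and put $W=J_\zeta^2W_0$. Let $\kappa\ge2$ be such that $\zeta$, $1-\zeta$ and all entries of $W_0$ are at least $1/\kappa$, and $W_0$ has a right inverse with entries bounded by $\kappa$ in absolute value.*

*Suppose that rules $F_{w-1}$ and $F_w$, of heights $w-1$ and $w$, turn $W$ into $W_0$, and that $F_w$ reads $\varepsilon^2d^w$ inputs on average. If $w\ge C\log\kappa$ and $\varepsilon\le\kappa^{-C}$, then some rule of height $w$ is resilient at $W$.*

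*The constant $C$ depends only on $d$, $q$, and bounds on $M^{-1}$, the stationary law and the mixing rate of $M$.*

Strictly above the threshold, an estimator can ignore almost all of its inputs. The full set of inputs then measures the error in their channel far more precisely than this estimator needs, so a small correction cancels the error to first order. This is the orthogonalization of Neyman [1959], built from a three-leaf statistic in the spirit of Chang [1996].

Iterating a block that tolerates one fault goes back to von Neumann [1956]. Block and quantized recursions for reconstruction appear in Mossel [1998] and Jain et al. [2019], and channel comparison in Evans et al. [2000] and Yu and Polyanskiy [2022]. The impossibility half of Theorem 2 combines expansions near the threshold, as in Borgs et al. [2006] and Sly [2011], with the integration by parts behind the van Trees inequality [Gill and Levit, 1995].

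Invertibility cannot be removed from Theorem 1.

**Example 2** (A hidden rotation). Identify the states with the angles $2\pi k/q$, where $q>d+1$. Let
$$M^{(t)}(\alpha,\beta)=\tfrac1q\bigl(1+2\theta\cos(\beta-\alpha-t)\bigr),\qquad \theta<\tfrac12,\quad d\theta^2>1 .$$
The matrix $M=M^{(0)}$ satisfies (c). Indeed, for small $\xi$ the suitably normalized sum of $e^{i\sigma_v}$ over the leaves has mean $e^{i\alpha}$ and bounded variance.

Now put $M^{(t)}$ on every edge. The likelihood at an internal vertex is a trigonometric polynomial of degree at most $d$ in its angle. Its product with $M^{(t)}$ has degree less than $q$, so averaging over the states is the same as integrating over the circle. By induction, the depth-$n$ likelihood at $\alpha$ equals the nominal likelihood at $\alpha+nt$. Taking $t=2\pi k/(qn)$ with $k$ uniform on $[q]$ hides the root completely. Hence $\eta^\star(M)=0$.

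## 3 Conclusion

For invertible ergodic models, inference at the root survives small unknown errors in all the tables exactly in the interior of the reconstruction region. Near the KS threshold of the binary symmetric model, the permissible error is $\gamma^{\Theta(1/\gamma)}$. We have not determined the constant in this exponent. Our results also do not cover a semirandom adversary who sees all the leaves at once, because the iteration needs messages from disjoint subtrees to be conditionally independent.

## 4 Proofs

### Proof of Theorem 1

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. Assume (c).

*Step 1: the limiting channel.* Run the broadcast process with matrix $M_\xi$ and a uniform root. The posterior vector of the root given level $n$ is a backward martingale. It converges almost surely to a vector $X$, with law $\mu$ on the simplex. Given root state $a$, the law of $X$ is
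$$V(a,dx)=q\,x_a\,\mu(dx).$$
Since $M_\xi$ is positive, the BP recursion is continuous and passes to the limit:
$$X=\Psi(X_1,\dots,X_d),\qquad \Psi(x_1,\dots,x_d)\propto\prod_i M_\xi x_i .$$
The product is coordinatewise. Given the states of the root's children, the $X_i$ are independent outputs of $V$. In particular, $X$ has positive coordinates.

*Step 2: full rank.* Let $\mathcal C$ be the linear span of the support of $\mu$. It contains $\mathbf 1=q\,\mathbb EX$. The vector $(X_1,\dots,X_d)$ has a positive density with respect to $\mu^{\otimes d}$. By continuity and multilinearity, $\prod_iM_\xi x_i\in\mathcal C$ for all $x_1,\dots,x_d\in\mathcal C$.

Setting all but one of the $x_i$ to $\mathbf 1$ gives $M_\xi\mathcal C\subseteq\mathcal C$. Equality holds because $M_\xi$ is invertible. Setting all but two to $\mathbf 1$ then shows that $\mathcal C$ is closed under products. Finally, for $a\ne b$,
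$$\tfrac q2\,\mathbb E|X_a-X_b|=\lim_n\mathrm{TV}(P_a^n,P_b^n)>0,$$
where the laws are those of $M_\xi$. So $\mathcal C$ is a unital algebra that separates the states, and therefore $\mathcal C=\mathbb R^q$.

*Step 3: a finite alphabet.* Define $\zeta$ by $(1-\zeta)^4=1-\xi$. Partition the simplex into finitely many Borel cells of diameter at most $t$, and let $\mathcal Y$ be the set of cells of positive mass. Let $\bar x(y)$ be the $\mu$-barycenter of cell $y$, and write $\bar x(x)$ for the barycenter of the cell containing $x$. Put
$$W_0(a,y)=V(a,y)=q\,\mu(y)\,\bar x_a(y)>0 .$$
As $t\to0$, the matrix $\Sigma_t=q\sum_y\mu(y)\bar x(y)\bar x(y)^\top$ tends to $q\int xx^\top d\mu$, which is invertible by Step 2. Thus $R_0(y,\cdot)=\bar x(y)^\top\Sigma_t^{-1}$ is a right inverse of $W_0$, bounded uniformly for small $t$. Define
$$K(y,dx)=\Bigl[(1-\zeta)\Bigl(\frac{\mathbb 1\{x\in y\}}{\mu(y)}+q\sum_bR_0(y,b)\bigl(x_b-\bar x_b(x)\bigr)\Bigr)+\zeta\Bigr]\mu(dx).$$
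Each $K(y,\cdot)$ has mass one, and it is nonnegative for small $t$. Fix such a $t$. Direct multiplication gives
$$(W_0K)(a,dx)=[(1-\zeta)q\,x_a+\zeta]\,\mu(dx),$$
that is, $W_0K=J_\zeta V$.

*Step 4: rules that read few inputs.* Put $W=J_\zeta^2W_0$, and suppose that $d$ siblings are seen through $W$. Refresh each input with probability $\zeta$ and then apply $K$. Each sibling is now seen through $J_\zeta^3W_0K=J_\xi V$, so the channel from the parent is $M_\xi V$. Applying $\Psi$ and reporting the cell gives a rule of height one that turns $W$ into $W_0$.

Stack this rule over $w$ levels, refreshing twice between levels to convert $W_0$ back to $W$. The result $F_w$ turns $W$ into $W_0$. An input is read only if no message on its path is refreshed, so $F_w$ reads $(1-\zeta)^wd^w$ inputs on average. For large $w$, Lemma 3 gives a rule $F$ that is resilient at $W$. Put $N=d^w$.

*Step 5: iteration.* Simulate fewer than $w$ extra nominal levels below the observed leaves, so that the depth becomes a multiple of $w$. Pass each leaf through $W$, and apply $F$ block by block up to the root.

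Let $U_v$ be the true channel from $\sigma_v$ to the message at $v$, and put $e_v=\|U_v-W\|$. At the bottom, $e_v=0$. Consider a block with top vertex $v$ and input channels $U_1,\dots,U_N$. It has at most $2N$ edges, so replacing their matrices by $M$ changes $U_v$ by at most $2N\eta$.

Telescoping writes $G_F(U_1,\dots,U_N)-W$ as
$$\sum_iG_F(U_1,\dots,U_{i-1},U_i-W,W,\dots,W).$$
By resilience, the $i$th term would vanish if $U_1,\dots,U_{i-1}$ were replaced by $W$. A second telescoping therefore leaves one term for each pair $j<i$. That term has $U_j-W$ and $U_i-W$ in two positions and channels in the others, so its norm is at most $2e_je_i$. Hence
$$e_v\le 2N\eta+2\sum_{j<i}e_je_i\le 2N\eta+N^2\max_ie_i^2 .$$
By induction,
$$\eta\le\frac1{8N^3}\quad\Longrightarrow\quad e_v\le4N\eta\ \text{ for all }v. \tag{1}$$
Since $W$ has rank $q$, the least total variation distance $\tau$ between two of its rows is positive. If also $\eta\le\tau/(16N)$, the message at the root separates any two states with advantage at least $\tau/2$. ∎

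### Proof of Theorem 2

Write $\lambda=d\theta^2=1+\gamma$.

**Lower bound on $\eta^\star$.** The following construction works for every $\gamma>0$. Let $W_0$ be the binary symmetric channel with correlation $\alpha=\gamma/(1+2\gamma)$. Take $\zeta=1/2$, so that $W$ has correlation $\alpha/4$. In Lemma 3 we may take $\kappa=2/\alpha$ and $\varepsilon=\kappa^{-C}$.

In a tree of depth $k$ whose leaves are seen through $W$, keep each input independently with probability $\varepsilon^2$. Let $S$ be the sum of the kept inputs, and let $\sigma_0$ be the uniform root. Two leaves whose last common ancestor has height $r$ have correlation $\theta^{2r}$. Therefore
$$\mathbb E[\sigma_0S]=\varepsilon^2\frac\alpha4(d\theta)^k,\qquad \mathbb ES^2\le\varepsilon^2d^k+\varepsilon^4\frac{\alpha^2}{16}\,d^k\,\frac{\lambda^{k+1}}\gamma .$$
Suppose $\varepsilon^2\alpha^2\lambda^k\ge16$, and put $m=\mathbb E[\sigma_0\mid S]$. By Cauchy–Schwarz,
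$$\mathbb E|m|\ge\mathbb Em^2\ge\frac{(\mathbb E[\sigma_0S])^2}{\mathbb ES^2}\ge\frac1{1+\lambda/\gamma}=\alpha .$$
So the sign of $m$, with fair tie-breaking, is a binary symmetric channel with correlation at least $\alpha$. Adding noise gives a rule that turns $W$ into $W_0$ and reads $\varepsilon^2d^k$ inputs on average.

Lemma 3 now yields a resilient rule. For small $\gamma$ its constant depends only on $d$, and $w=O(\gamma^{-1}\log\gamma^{-1})$ suffices. Step 5 above, with $\tau=\alpha/4$, gives $\eta^\star\ge\gamma^{C/\gamma}$.

**Upper bound on $\eta^\star$.** Constants depend only on $d$ and may change from line to line. We take $\gamma$ small enough that $\theta^2\le3/4$ and $\lambda\theta^2\le0.6$.

An *experiment* is a pair of laws $(p_+,p_-)$ on a finite set. Put
$$\bar p=\frac{p_++p_-}2,\qquad x=\frac{p_+-p_-}{2\bar p},\qquad s=\mathbb Ex^2 .$$
Expectations and $\|\cdot\|_2$ refer to $\bar p$. We have $|x|\le1$, $\mathbb Ex=0$ and $\mathrm{TV}(p_+,p_-)\le\sqrt s$. Since $s$ is an $f$-divergence, processing the data cannot increase it.

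We construct a random $\mathbf M\in\mathcal M_\eta^n$, independent of the root, whose averaged experiment has $s\to0$. This rules out $\eta$-reconstruction.

*Step 1: the nominal model.* Combine two conditionally independent experiments whose functions $x_1,x_2$ have symmetric laws. The combined experiment is again symmetric, and
$$1-s=\mathbb E\frac{(1-x_1^2)(1-x_2^2)}{1+x_1x_2}=\mathbb E\frac{(1-x_1^2)(1-x_2^2)}{1-x_1^2x_2^2}\ge(1-s_1)(1-s_2).$$
Crossing an edge multiplies $x$ by $\theta$. So the nominal values at successive depths satisfy
$$s_{n+1}\le1-(1-\theta^2s_n)^d\le\lambda s_n-cs_n^2 .$$
They are nonincreasing, so their limit is at most $\gamma/c$. Hence there are $C_0=C_0(d)$ and $h_0$ such that $s_n\le C_0\gamma$ for all $n\ge h_0$.

*Step 2: the perturbation.* Start with at least $h_0$ nominal levels, and add *stages* on top. In a stage of height $j$, each top vertex draws an independent bias $\beta$ from the density
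$$\varphi(\beta)=\eta^{-1}\cos^2\bigl(\pi\beta/(2\eta)\bigr),\qquad|\beta|\le\eta .$$
This density has $\int(\varphi')^2/\varphi=\pi^2/\eta^2$. Below that vertex, every edge in the lowest level of the stage gets the matrix $(1-\eta)M+\eta R_\beta$, where both rows of $R_\beta$ have mean $\beta/\eta$. The other edges of the stage are nominal.

A perturbed edge is a nominal edge followed, with probability $\eta$, by a reset to an independent state. A reset can be simulated by replacing the data below it with an independent sample. By induction, every experiment in the construction can be simulated from the nominal experiment of the same height, whether the biases are fixed or averaged. All of them therefore have
$$s\le C_0\gamma. \tag{2}$$

Consider one stage. Suppose the experiment below it, averaged over the earlier biases, has laws $p_0(1\pm y)$ and satisfies $s\le\bar s\le C_0\gamma$. Fix $\beta$, and include the reset in the experiment at level $0$ of the stage. Its laws become
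$$p_\pm=p_0\bigl(1+(\beta\pm(1-\eta))y\bigr).$$
At level $i$ of the stage, define functions $u,v$ by
$$(1-\eta)\theta^i\,\partial_\beta p_\pm=\bar p\,(x+u\pm v). \tag{3}$$
Both are centered, and $u=v=0$ at level $0$. We show that $u$ stays small, which means that changing $\beta$ imitates a change in the state at the top.

*Step 3: one level.* Let $(x_k,u_k,v_k)$, $k\le d$, be independent copies of $(x,u,v)$. Put
$$Q(t)=\prod_k(1+t\theta x_k),\qquad Q_k(t)=\prod_{l\ne k}(1+t\theta x_l).$$
For a polynomial $f$, write $f^{\mathrm e}=(f(1)+f(-1))/2$ and $f^{\mathrm o}=(f(1)-f(-1))/2$.

Given the parent state $\sigma$, the data have density $Q(\sigma)$ with respect to $\bar p^{\otimes d}$. The left side of (3) at the next level has density $Q'(\sigma)+\theta\sum_k(u_k+\sigma\theta v_k)Q_k(\sigma)$. Marking the next level by a tilde, we get $\tilde x=Q^{\mathrm o}/Q^{\mathrm e}$ and
$$Q^{\mathrm e}\tilde u=\Omega_3+\sum_k\bigl(\theta u_kQ_k^{\mathrm e}+\theta^2v_kQ_k^{\mathrm o}\bigr),\qquad
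Q^{\mathrm e}\tilde v=\Omega_2+\sum_k\bigl(\theta u_kQ_k^{\mathrm o}+\theta^2v_kQ_k^{\mathrm e}\bigr).$$
Here $\Omega_3=(Q')^{\mathrm e}-Q^{\mathrm o}$ and $\Omega_2=(Q')^{\mathrm o}$ are multilinear in $\mathbf x=(x_1,\dots,x_d)$. Their monomials have degree at least three and at least two, respectively. Thus $\mathbb E\Omega_3^2\le Cs^3$ and $\mathbb E\Omega_2^2\le Cs^2$.

The new reference law is $Q^{\mathrm e}\bar p^{\otimes d}$, so $\|\tilde u\|_2^2=\mathbb E[(Q^{\mathrm e}\tilde u)^2/Q^{\mathrm e}]$, and likewise for $\tilde v$ and $\tilde x$. Note that $Q^{\mathrm e}\ge(1-\theta)^d$.

Let $\chi$ have bounded $C^2$ norm on $[-1,1]^d$, and let $f,g\in\{x,u,v\}$. For distinct $k,l,m$,
$$\begin{aligned}
|\mathbb E[f_kg_l\,\chi(\mathbf x)]|&\le Cs\|f\|_2\|g\|_2,\\
|\mathbb E[f_kx_lx_m\,\chi(\mathbf x)]|&\le Cs^2\|f\|_2,\\
|\mathbb E[f_kg_k\,(\chi(\mathbf x)-\chi(x_k\mathbf e_k))]|&\le Cs\|f\|_2\|g\|_2 .
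\end{aligned}\tag{4}$$
For the first bound, centering lets us replace $\chi$ by
$$\chi-\chi|_{x_k=0}-\chi|_{x_l=0}+\chi|_{x_k=x_l=0},$$
which is $O(|x_kx_l|)$. Cauchy–Schwarz finishes the estimate. The second bound follows from the same replacement in $x_l,x_m$. For the third, expand $\chi$ in the variables other than $x_k$. The linear terms have mean zero, and the remainder is $O(\sum_{l\ne k}x_l^2)$.

On the $k$th coordinate axis, $Q^{\mathrm e}=Q_k^{\mathrm e}=1$ and $Q_k^{\mathrm o}=0$. Also, $Q^{\mathrm o}$ equals $\theta\sum_kx_k$ plus monomials of degree at least three. Expanding the squares and applying (4) gives
$$\begin{aligned}
\tilde s&\le\lambda s+Cs^2,\\
\|\tilde u\|_2^2&\le\lambda\|u\|_2^2+Cs\bigl(\|u\|_2^2+\|v\|_2^2\bigr)+Cs^3 .
\end{aligned}\tag{5}$$
In the second line, the cross terms with $\Omega_3$ are at most $Cs^2(\|u\|_2+\|v\|_2)$ by the second bound in (4). They have been absorbed using $2s^2t\le st^2+s^3$.

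For $\tilde v$, the triangle inequality and (4) give
$$\|\tilde v\|_2\le\bigl(\lambda\theta^2\|v\|_2^2+Cs(\|u\|_2^2+\|v\|_2^2)\bigr)^{1/2}+Cs .$$
Since $\lambda\theta^2\le0.6$ and $s$ is small by (2),
$$\|\tilde v\|_2^2\le\tfrac34\|v\|_2^2+Cs\|u\|_2^2+Cs^2. \tag{6}$$

Let $s_*$ be the largest value of $s$ in the stage. By (2) and (5), $s_*\le\min\{C_0\gamma,\,e^{C\gamma j}\bar s\}$. Put $\Phi=\|u\|_2^2+Bs_*\|v\|_2^2$, where $B$ is four times the constant in (5). Then (5) and (6) give $\tilde\Phi\le(1+C\gamma)\Phi+Cs_*^3$. Since $\Phi=0$ at level $0$, at the top of the stage we have, uniformly in $\beta$,
$$\|u\|_2^2\le C\gamma^{-1}e^{C\gamma j}\bar s^{\,3}. \tag{7}$$

*Step 4: averaging over the bias.* Put $c_j=(1-\eta)\theta^j$. At the top of the stage, (3) gives $\bar p\,x=c_j\partial_\beta\bar p-\bar p\,u$. As $\varphi$ vanishes at $\pm\eta$, integration by parts yields
$$\int\bar p\,x\,\varphi\,d\beta=-\int\bar p\,\bigl(c_j\varphi'/\varphi+u\bigr)\varphi\,d\beta .$$
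Square this, divide by $\int\bar p\,\varphi\,d\beta$, and sum over the data. By Cauchy–Schwarz, $\mathbb Eu=0$ and (7), the averaged experiment has
$$s\le\frac{\pi^2\theta^{2j}}{\eta^2}+C\gamma^{-1}e^{C\gamma j}\bar s^{\,3}.$$
Choose the least $j$ for which the first term is at most $\bar s/4$. Then $j\le C\log(1/(\eta\bar s))$. Because $\bar s\le C_0\gamma$, the second term is at most
$$C\gamma^{-1}\eta^{-C\gamma}\,\bar s^{\,3-C\gamma}\le C_1\gamma\,\eta^{-C_1\gamma}\,\bar s$$
for a constant $C_1$. Take $\eta=\gamma^{c/\gamma}$ with $c=1/(2C_1)$. The last expression becomes $C_1\sqrt\gamma\,\bar s$, which is at most $\bar s/4$ for small $\gamma$.

Each stage thus halves the bound $\bar s$, and $k$ stages give $s\le2^{-k}C_0\gamma$. We may begin with any number $h\ge h_0$ of nominal levels, so this holds at every sufficiently large depth. ∎

### Proof of Corollary 2.1

Use the binary symmetric channel $W$ and the resilient rule from the proof of Theorem 2. Fix $k$. Compute a message at every vertex of depth $k$, as in Step 5 of the proof of Theorem 1. Let $\hat X$ be the output of nominal BP on the top $k$ levels, treating these messages as observations through $W$.

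Let $m_k$ be the nominal minimum mean squared error for the root given the depth-$k$ states. Let $m_k^W$ be the same quantity when these states are seen through $W$. Yu and Polyanskiy [2022, Theorem 1] show that the BP recursion converges weakly to the same limit from every nontrivial symmetric leaf channel. Hence $m_k^W-m_k\to0$.

Since $\hat X$ is a randomized function of the uncorrupted leaves,
$$\mathbb E(\hat X-X)^2=\mathbb E(\sigma_0-\hat X)^2-\mathbb E(\sigma_0-X)^2 .$$
The last term is at least the error of the best predictor from the depth-$k$ states. Suppose that the joint law of the root, those states and their messages is within total variation distance $t$ of its nominal law. Squared errors lie in $[0,4]$, so
$$\mathbb E(\hat X-X)^2\le m_k^W-m_k+8t. \tag{8}$$

For (i), inequality (1) gives $t\le(2+4N)d^k\eta$. Choose $k$ large and then $\eta$ small.

For (ii), let $r'$ be the multiple of $w$ in $[r+w,r+2w)$. In the extended tree, call a vertex of height $r'$ *faulty* if some leaf below it is marked. Call the top of a higher block faulty if at least two of its inputs are faulty. Condition on the marks and on the adversary's coins. Messages from disjoint subtrees of height at least $r'$ are then independent given their top states. By resilience, every non-faulty vertex has channel exactly $W$.

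Take $\rho=d^{-r-4w}$. The fault probability $f$ starts at no more than $N^{-2}$. Each block replaces it by at most $\binom N2f^2\le f/2$. So $t\to0$ as $n\to\infty$ for every fixed $k$, uniformly over adversaries. Letting $k$ grow slowly in (8) proves the claim. ∎

### Proof of Lemma 3

Put $N=d^w$. Write $\lesssim$ for an inequality up to a factor $\kappa^{C}$, with $C$ independent of $w$, $\varepsilon$ and the cutoff $T$ below. Since $|\mathcal Y|\le\kappa$, the vectors and linear maps below have dimension polynomial in $\kappa$. We write $|\cdot|$ for their Euclidean or operator norms. The matrices $W$, $MW$, $M^2W$ and $MW_0$ have right inverses of size $\lesssim1$.

Let $\mathcal T$ be the space of $q\times|\mathcal Y|$ matrices with zero row sums. For a function $g$ of the inputs $Y_1,\dots,Y_N$, let $\mathbb E_ag$ be its mean when the root is $a$ and all input channels are $W$. For $A\in\mathcal T$, let $D_ag[A]$ be the derivative of this mean at $t=0$ when all input channels are $W+tA$. If $g$ depends only on the inputs in a set $O$, then
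$$D_ag[A]=\mathbb E_a\Bigl[g\sum_{i\in O}\frac{A(\sigma_i,Y_i)}{W(\sigma_i,Y_i)}\Bigr].$$
Given the states, the summands are independent and centered. Therefore
$$|D_ag|\lesssim\sqrt{|O|}\;(\mathbb E_a|g|^2)^{1/2}. \tag{9}$$

*Step 1: a local measurement of the error.* Let $\nu$ be the stationary law of $M$. Using the right inverses, choose functions $h_b,g_b$ on $\mathcal Y$, of size $\lesssim1$, with
$$(MWh_b)(a)=\mathbb 1\{a=b\},\qquad (M^2Wg_b)(c)=M^{-1}(b,c)/\nu(c).$$
At a vertex $v$ of height two, let $Y_1,Y_2$ be inputs below its first child, and let $Y_3$ be an input below its second child. Let $\chi_v$ be the matrix whose row $b$ is
$$g_b(Y_3)\,h_b(Y_1)\,\bigl(\mathbf e_{Y_2}-(MW)_b\bigr),$$
where $(MW)_b$ is row $b$ of $MW$. Put $\psi_v=M^{-1}\chi_v\in\mathcal T$.

Given that the first child has state $a$, the product of the last two factors has mean
$$\bigl(\mathbb 1\{a=b\}+t(MAh_b)(a)\bigr)\bigl((MW)_a-(MW)_b+t(MA)_a\bigr).$$
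This vanishes at $t=0$. Its derivative there, call it $\Delta_{ab}$, satisfies $\Delta_{bb}=(MA)_b$. Thus $\psi_v$ is centered given $\sigma_v$ when $t=0$. If $\sigma_v$ has law $\nu$, the derivative of the mean of row $b$ of $\chi_v$ is
$$\sum_{c,a}M^{-1}(b,c)M(c,a)\Delta_{ab}=(MA)_b .$$
In that case the derivative of the mean of $\psi_v$ is exactly $A$.

*Step 2: averaging.* Let $\bar\psi$ be the average of $\psi_v$ over the $d^{w-3}$ vertices of height two below the second child of the root. Given the states of these vertices, the terms are independent and centered. So $\mathbb E_a\bar\psi=0$ and $\mathbb E_a|\bar\psi|^4\lesssim N^{-2}$. By Step 1,
$$|D_a\bar\psi-\mathrm{Id}|\lesssim\omega_w,\qquad \omega_w:=\|M^{w-2}-\mathbf 1\nu\|,$$
and $\omega_w$ decays exponentially in $w$.

Put $Z=\bar\psi\,\mathbb 1\{|\bar\psi|\le T/\sqrt N\}$. The fourth moment bound gives $\mathbb E_a|Z-\bar\psi|^2\lesssim1/(NT^2)$. Together with (9), this gives
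$$|\mathbb E_aZ|\lesssim\frac1{T\sqrt N},\qquad|D_aZ-\mathrm{Id}|\lesssim\frac1T+\omega_w. \tag{10}$$

*Step 3: prescribing derivatives.* Apply $F_{w-1}$ below the first child of the root. The channel from the root to its output is $MW_0$. Composing with a right inverse gives functions $H_b$ of those inputs, with $|H_b|\lesssim1$ and $\mathbb E_aH_b=\mathbb 1\{a=b\}$.

Let $L=(L_b)_{b\in[q]}$ be a tuple of linear maps from $\mathcal T$ to the zero-sum vectors in $\mathbb R^{\mathcal Y}$. Define
$$\Gamma_L=\sum_bH_b\,L_b(Z).$$
Given the root, $H_b$ and $Z$ are independent for every $t$. Hence
$$D_a\Gamma_L[A]=L_a(D_aZ[A])+\sum_bD_aH_b[A]\;L_b(\mathbb E_aZ).$$
By (9) and (10), $|D_a\Gamma_L-L_a|\lesssim(T^{-1}+\omega_w)|L|$.

Take $T$ to be a large fixed power of $\kappa$, and take $w\ge C\log\kappa$. Then the linear map $L\mapsto(D_a\Gamma_L)_a$ is within $1/2$ of the identity. It is therefore invertible, and its inverse has norm at most two.

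*Step 4: the correction.* Let $K_0$ be the kernel that refreshes an output of $W_0$ with probability $\zeta$. Its entries are at least $\kappa^{-2}$. With $W_1=J_\zeta W_0$, we have $W_0K_0=W_1$ and $W_1K_0=W$.

The rule $F'=F_wK_0$ turns $W$ into $W_1$ and has entries at least $\kappa^{-2}$. Regard it as a function of the inputs with values in $\mathbb R^{\mathcal Y}$. By (9) and Jensen's inequality, $|D_aF'|\lesssim\varepsilon\sqrt N$.

By Step 3, choose $L$ with $D_a\Gamma_L=D_aF'$ for every $a$. Since $|Z|\le T/\sqrt N$, we have $|\Gamma_L|\lesssim\varepsilon T$ pointwise. If $\varepsilon\le\kappa^{-C}$ with $C$ large, then $F''=F'-\Gamma_L$ is a stochastic kernel. It satisfies $D_aF''=0$ for every $a$, and it turns $W$ into a channel $W_1'$ with $|W_1'-W_1|\lesssim\varepsilon T$.

*Step 5: restoring the output channel.* Let $R_1$ be a right inverse of $W_1$ of size $\lesssim1$. Then $R'=R_1(W_1'R_1)^{-1}$ is a right inverse of $W_1'$, also of size $\lesssim1$. Put
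$$K'=K_0+R'(W_1-W_1')K_0 .$$
Its rows sum to one, and it is nonnegative for our choice of $\varepsilon$. Moreover $W_1'K'=W_1K_0=W$. So $F''K'$ turns $W$ into $W$, and all its derivatives $D_a$ vanish.

Finally, let $F$ be the average of $F''K'$ over all automorphisms of the tree. Both properties are preserved. By symmetry, the $N$ partial derivatives of $G_F$ at $(W,\dots,W)$ are equal. Their sum is zero, so each is zero. Since $G_F$ is linear in each argument, $F$ is resilient at $W$. ∎
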